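\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathbf e}
\newcommand{\re}{\operatorname{Re}}

\title{Limits of Amortization: A Computational Threshold for\\ Acyclic Multistate Transition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amortized inference for panel-observed multistate transition models (MSTMs) replaces repeated likelihood fits by a network trained once for a given transition graph. The AIM procedure of Zhu and Zhang is consistent for acyclic graphs if its network approximates the posterior well enough. We ask whether a network of polynomial size can do so. Suppose that the initial state is uniform, the visit times are fixed integers with greatest common divisor one, and all exit rates are at most $\lambda$. For every $\lambda>\pi$ and $\varepsilon\in(0,1)$, we construct acyclic graphs with $S$ states, and sets of parameter values on which maximum likelihood and the exact posterior mean under a uniform prior are accurate with polynomially many subjects. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no estimator of polynomial online size recovers the intensities to within a factor $S$ throughout these sets. This holds with unlimited offline training and up to $\exp(S^{1-\varepsilon})$ subjects. If injective one-way functions exist, the failure also occurs on average under a specially constructed prior. The restrictions on $\lambda$ and the sample size are essentially sharp: a matrix logarithm succeeds in polynomial time if $\lambda<\pi$, or if the graph is acyclic and there are $\exp(CS)$ subjects.
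\end{abstract}

\section{Introduction}

Continuous time MSTMs are usually fitted to panel data by maximizing a likelihood built from matrix exponentials \citep{kl,jackson}. \citet{aim} proposed AIM, which instead trains a mixture density network on simulated transition counts. The graph and the visit schedule are fixed during training, and each new dataset then costs one pass through the network. They note that an acyclic generator is determined by its transition matrix, prove that the posterior given the counts is consistent, and transfer this to the network under the assumption that it approximates that posterior. This leaves open how large the network must be, and hence how much computation can be moved offline.

For graphs with cycles, difficulties are well known. Distinct generators can have the same exponential \citep{ss,irw,bs}. \citet{cew1,cew2} proved that deciding whether a stochastic matrix has a generator is NP-hard, by encoding Boolean variables in the branches of the logarithm at complex eigenvalues. Acyclic models offer no such choice. Their generators have real spectrum, and the principal logarithm recovers them from an exact transition matrix in polynomial time. In a different direction, \citet{gupta} proved that posterior sampling with diffusion priors can be intractable, by placing a one-way function in the prior. Neither result excludes fast inference for an acyclic MSTM with an ordinary prior.

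We show that inference in acyclic models can be hard even when the data determine the parameters accurately. We assume a uniform initial state and commensurable visit times, measure time in units of their greatest common divisor, and let $\lambda$ bound the exit rates. For every $\lambda>\pi$ we construct acyclic models with $S$ states, and sets of true parameter values, with two properties. First, a number of subjects polynomial in $S$ suffices for maximum likelihood and for the exact posterior mean (Theorem~\ref{thm:exact}). Second, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no estimator of polynomial size gets every intensity right to within a factor $S$ at all these values, even with $\exp(S^{1-\varepsilon})$ subjects (Theorem~\ref{thm:hard}). The estimator may depend arbitrarily on the graph, so the bound covers every architecture, training prior and simulation budget. Theorem~\ref{thm:average} gives an average-case version, assuming injective one-way functions. Theorem~\ref{thm:easy}, a routine perturbation argument, shows that $\pi$ cannot be lowered and that $\exp(S^{1-\varepsilon})$ cannot be raised to $\exp(CS)$. To our knowledge, no such gap between statistical and computational sample sizes was known for acyclic MSTMs.

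The construction starts from a progressive chain with one shortcut. Up to an exponentially small error, its matrix of transition rates behaves as if it had well-conditioned eigenvalues $\pm\ii\pi$. Three linked copies give two generators with almost the same transition matrix, and additional states exclude every other candidate. The resulting hidden bits can be made to encode any Boolean circuit. Geometrically decaying approximate eigenvectors are familiar from the pseudospectra of Toeplitz matrices \citep{rt}. Fixing the structure and placing the instance in the data, so that preprocessing cannot help, follows the approach of \citet{bn} to decoding.

Section~2 describes the setting and the construction. Section~3 proves the four theorems, and Section~4 discusses their scope.

\section{Method}

\subsection{Model and transition counts}

We use the model of \citet{aim} without covariates. Each of $N$ independent subjects follows a Markov chain on $S$ states. Its generator $Q(\theta)$ has intensities $q_{rs}=\exp(\beta_{rs})$ on the edges of a known graph $\mathcal E$, and $\theta=(\beta_{rs})_{(r,s)\in\mathcal E}$. We use the following conditions.
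\begin{enumerate}
\item[(A1)] \emph{Schedule.} The visit times $0=t_0<\cdots<t_T$ are fixed integers with greatest common divisor one.
\item[(A2)] \emph{Enrollment.} The initial state is uniform.
\item[(A3)] \emph{Parameter space.} For a fixed $\lambda>0$,
\[
\Theta=\Big\{\theta:\ \beta_{rs}\ge -S\text{ for }(r,s)\in\mathcal E,\quad \sum_{s\ne r}q_{rs}\le\lambda\text{ for all }r\Big\}.
\]
\item[(A4)] \emph{Prior.} The prior density is at least $\exp(-S^5)$ on $\Theta$.
\end{enumerate}
Any commensurable schedule satisfies (A1) after a change of time unit. For equally spaced visits, $\lambda$ bounds the exit rate times the spacing. For large $S$, (A4) holds for the uniform prior and for independent standard normal priors truncated to $\Theta$. The symbol $\pi$ always denotes the number $3.14\ldots$.

We write $\|\cdot\|$ for the largest absolute row sum of a matrix, which for the column vector $\theta$ is the maximum norm. Positive constants $c,C$ depend only on $\lambda$ and the schedule, and may change between occurrences.

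Put $P(\theta)=e^{Q(\theta)}$, $\Delta_k=t_k-t_{k-1}$ and $P_k(\theta)=P(\theta)^{\Delta_k}$. Let $n_{rs}^{(k)}$ count the subjects seen in $r$ at $t_{k-1}$ and in $s$ at $t_k$. Given $N$, the array $\mathbf n$ of these counts is equivalent to the AIM summary, and it is sufficient \citep[Lemma~1]{aim}. We denote the posterior by $\Pi(\cdot\mid\mathbf n)$. If $\widehat P_k$ has entries $n_{rs}^{(k)}/n_{r\cdot}^{(k)}$, the likelihood is proportional to $e^{-D(\theta)}$, where
\[
D(\theta)=\sum_{k,r}n_{r\cdot}^{(k)}\,KL\{(\widehat P_k)_{r\cdot}\,\|\,P_k(\theta)_{r\cdot}\}.
\]
The following elementary bound is proved in Appendix~\ref{app}.

\begin{lemma}[Sampling error]\label{lem:sample}
Assume (A1)--(A3), and let $\theta_0\in\Theta$ and $N\ge CS^3$. With probability at least $1-2/S$ under $\theta_0$, we have $D(\theta_0)\le TS^3$ and, for all $k$ and all $\theta\in\Theta$,
\[
\|\widehat P_k-P_k(\theta_0)\|\le \frac{CS^2}{\sqrt N},\qquad
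\|P(\theta)-P(\theta_0)\|\le C\sqrt{\frac{S\{D(\theta)+S^3\}}{N}}.
\]
\end{lemma}

\subsection{Amortized estimators}

An \emph{amortized estimator} is a randomized Boolean circuit that reads $\mathbf n$ in binary and returns an estimate $\hat\theta$. Its \emph{size} is its number of gates. The circuit may depend in any way on the graph, the schedule, the prior and $N$, and the cost of finding it is not counted. A trained network evaluated in finite precision, together with its summary map and Monte Carlo step, is such a circuit. Our complexity assumption, $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, says that Boolean satisfiability has no circuits of polynomial size.

\subsection{An acyclic oscillator}

Let $\lambda>\pi$, and fix constants
\[
\pi<\kappa<\lambda_0<\min(\lambda,2\pi),\qquad \rho=\pi/\kappa<1.
\]
Let $L$ be a sufficiently large integer and put $\sigma=L^{-2}$. We write $x\lesssim y$ for $x\le L^Cy$. We first build matrices of off-diagonal intensities, and add the diagonal in Section~\ref{sec:circuit}.

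We use three facts about matrix functions. Define
\[
\varphi(z)=\frac{e^z-1}{z},\qquad \varphi_2(z)=\frac{e^z-1-z}{z^2},\qquad \psi(z)=\frac{\varphi_2(z)}{\varphi(z)^2}.
\]
\begin{enumerate}
\item[(F1)] If $f$ is analytic in $|z|<R$ and $R'<R$, its power series shows that $X\mapsto f(X)$ is bounded and Lipschitz on $\|X\|\le R'$. This holds in any operator norm, with constants free of the dimension. For $1/\varphi$ and $\psi$ we may take $R=2\pi$.
\item[(F2)] If no path in the graph of a matrix leaves a set of states and returns to it, then restriction to that set commutes with exponentiation.
\item[(F3)] For a row $\alpha$, a column $\gamma$ and a scalar $\eta$,
\[
\exp\begin{pmatrix}0&\alpha&\eta\\0&G&\gamma\\0&0&0\end{pmatrix}
=\begin{pmatrix}1&\alpha\varphi(G)&\eta+\alpha\varphi_2(G)\gamma\\0&e^G&\varphi(G)\gamma\\0&0&1\end{pmatrix}.
\]
\end{enumerate}

\paragraph{The core.}
The core has states $-L,\ldots,L+7$. The nonzero entries of its matrix $H$ are
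\[
H_{0,1}=H_{0,7}=\frac\pi2,\qquad
H_{r,r+1}=\begin{cases}\pi,&1\le r\le6,\\ \kappa,&-L\le r\le-1\text{ or }7\le r\le L+6.\end{cases}
\]
Define a complex column $v$ and a complex row $w$ by
\[
v_r=\begin{cases}0,&r\le0,\\ \ii^r,&1\le r\le6,\\ \ii^r\rho^{r-7},&r\ge7,\end{cases}
\qquad
w_r=\begin{cases}(\ii\rho)^{-r}/3,&r\le0,\\ \ii^{-r}/6,&1\le r\le6,\\0,&r\ge7.\end{cases}
\]
Both have absolute sum at most $C$, and $wv=1$, $w\bar v=0$. The shortcut gives the two cancellations
\[
(Hv)_0=\frac\pi2(\ii+\ii^7)=0,\qquad (wH)_7=\frac\pi6-\frac\pi6=0.
\]
Direct substitution in the other coordinates shows that $v^\circ=\ii\pi v-Hv$ is supported on state $L+7$, and $w^\circ=\ii\pi w-wH$ on state $-L$. Both have norm at most $\pi\rho^L$. Since $w_{L+7}=v_{-L}=0$, the real matrix $\widetilde H=H+2\re(v^\circ w+vw^\circ)$ satisfies
\begin{equation}\label{eq:eigen}
\widetilde Hv=\ii\pi v,\qquad w\widetilde H=\ii\pi w,\qquad \|\widetilde H-H\|\le C\rho^L.
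\end{equation}
The matrix $\widetilde H$ is used only for calculation. A tilde on any later matrix means that every copy of $H$ in it is replaced by $\widetilde H$.

Let $J=2\re(vw)$. This is a projection onto the span of $v,\bar v$, and its entries are at most $2/3$ in absolute value. Choose a real column $a$ and a real row $b$, with entries in $[1,C]$, such that $wa=0$ and $bv=0$. To obtain them, start from vectors of ones and increase coordinates $1,\ldots,4$. On these coordinates, both $v$ and $6w$ take all four values $\pm1,\pm\ii$.

\paragraph{The probes.}
Write $\ee_r$ for the coordinate vectors. For each column
\[
\ell^{\rm out}\in\{\sigma a\}\cup\{\sigma(a+(I-J)\ee_r): r\text{ in the core}\},
\]
add two new states $o,o'$. The edges from the core to $o$ have weights $\ell^{\rm out}$, and $o\to o'$ has weight one. For each row
\[
\ell^{\rm in}\in\{\sigma b\}\cup\{\sigma(b+\ee_r^\top(I-J)): r\text{ in the core}\},
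\]
add two new states $u',u$. The edge $u'\to u$ has weight one, and the edges from $u$ to the core have weights $\ell^{\rm in}$. All entries of these vectors lie in $[\sigma/3,C\sigma]$.

The core and its probes form an \emph{oscillator}, with $O(L)$ states and matrix $B$. Extend $v,w,a,b,J$ by zero on the probes. Since $w\ell^{\rm out}=0$ and $\ell^{\rm in}v=0$, relations \eqref{eq:eigen} also hold with $B$ in place of $H$.

\subsection{A hidden bit}

For complex $x,y$, link three oscillators by setting
\[
V(x)=2\sigma\{ab+\re(vw+xv\bar w)\},\qquad
G(x,y)=\begin{pmatrix}B&V(x)&0\\0&B&V(y)\\0&0&B\end{pmatrix}.
\]
If $|x|\le1$, the entries of $V(x)$ between core states lie in $[2\sigma/3,C\sigma]$, and its other entries vanish. Hence
\[
G_0=G(-1,0),\qquad G_1=G(0,1)
\]
are nonnegative and have the same acyclic graph, which we call a \emph{bit block}. Their row sums are at most $\kappa+O(1/L)$.

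\begin{lemma}[Two matrices with one exponential]\label{lem:alias}
For all complex $x,y$, the matrix $\exp\widetilde G(x,y)$ depends only on $x\bar y$ and $y-x$. Only its $(1,3)$ block $F(x,y)$ varies, and
\begin{equation}\label{eq:F}
wF(x,y)v=\sigma^2\Big(-\frac12+\frac{\ii x\bar y}{2\pi}\Big),\qquad
wF(x,y)\bar v=\sigma^2\,\frac{\ii(y-x)}{2\pi}.
\end{equation}
In particular, $\widetilde G_0$ and $\widetilde G_1$ have the same exponential, denoted by $W$.
\end{lemma}

\begin{proof}
Both $\widetilde B$ and $V(x)$ commute with $J$. On the kernel of $J$, the link $V(x)$ acts as $2\sigma ab$, which is free of $x$. On the range of $J$, in the basis $(v,\bar v)$,
\[
\widetilde B=\begin{pmatrix}\ii\pi&0\\0&-\ii\pi\end{pmatrix},\qquad
V(x)=\sigma\begin{pmatrix}1&x\\\bar x&1\end{pmatrix}.
\]
An entry of the exponential of a triangular matrix is a sum over increasing paths. Each path contributes the product of its weights times the divided difference of $\exp$ at the diagonal entries it visits \citep[Section~4.6]{higham}. Writing $\pm$ for $\pm\ii\pi$, the divided differences are
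\[
[+,+]=-1,\quad [+,-]=0,\quad [+,+,+]=-\tfrac12,\quad
[+,+,-]=\tfrac{\ii}{2\pi},\quad [+,-,-]=-\tfrac{\ii}{2\pi},
\]
together with their conjugates. Thus, on the range of $J$, the diagonal blocks of the exponential are $-I$, and the $(1,2)$ and $(2,3)$ blocks are $-\sigma I$. The first row of the $(1,3)$ block is \eqref{eq:F}. Its second row consists of the conjugates in reverse order.
\end{proof}

The value of the bit can nevertheless affect transitions that pass through the block.

\begin{lemma}[Reading a bit]\label{lem:read}
There are rows $\alpha_0,\alpha_1$ and columns $\gamma_0,\gamma_1$, with entries in $[1/2,3]$, such that
\begin{equation}\label{eq:read}
\alpha_0\varphi(\widetilde G_0)=\alpha_1\varphi(\widetilde G_1),\qquad
\varphi(\widetilde G_0)\gamma_0=\varphi(\widetilde G_1)\gamma_1,
\end{equation}
and such that the numbers $g_j=\alpha_j\varphi_2(\widetilde G_j)\gamma_j$ satisfy $cL^{-3}\le|g_1-g_0|\le1$.
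\end{lemma}

\begin{proof}
The two nonzero blocks of $\widetilde G_1-\widetilde G_0$ equal $2\sigma\re(v\bar w)$, so its norm lies in $[c\sigma,C\sigma]$. Take $\alpha_0,\gamma_0$ with entries in $\{1,2\}$, and define $\alpha_1,\gamma_1$ by \eqref{eq:read}. By (F1), the entries change by $O(L\sigma)=O(1/L)$. Moreover,
\[
g_1-g_0=\alpha_0\Gamma\gamma_0,\qquad
\Gamma=\varphi(\widetilde G_0)\{\psi(\widetilde G_1)-\psi(\widetilde G_0)\}\varphi(\widetilde G_0),
\]
so $|g_1-g_0|\le CL\sigma\le1$. The identity $(e^z-1)^2\psi(z)=e^z-1-z$ gives
\[
(W-I)^2\{\psi(\widetilde G_1)-\psi(\widetilde G_0)\}=\widetilde G_0-\widetilde G_1.
\]
Therefore $\|\Gamma\|\ge c\sigma$, and $|\Gamma_{rs}|\ge c\sigma/L$ for some $r,s$. This entry is a signed sum of the four values of $\alpha_0\Gamma\gamma_0$ with $\alpha_0^\top\in\{\mathbf1,\mathbf1+\ee_r\}$ and $\gamma_0\in\{\mathbf1,\mathbf1+\ee_s\}$. One of these choices gives the lower bound.
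\end{proof}

\subsection{Encoding a circuit}\label{sec:circuit}

Let $f$ be a Boolean circuit of NAND gates with distinct output wires. Introduce a binary variable for each input and each gate output, and one slack variable for each gate. Let $m$ be the total number of variables. For a gate with inputs $\xi_1,\xi_2$, output $\xi_3$ and slack $\xi_4$, impose
\[
\xi_1+\xi_2+2\xi_3+\xi_4=3.
\]
This equation forces $\xi_3=1-\xi_1\xi_2$ and determines $\xi_4$. Add equations setting the output wires equal to a given string $\omega$. We obtain a system
\[
M\xi=\mu(\omega),\qquad \xi\in\{0,1\}^m,
\]
with at most $m$ equations and coefficients in $\{0,1,2\}$. The matrix $M$ is free of $\omega$. The solutions $\xi(z)$ correspond bijectively to the inputs $z$ with $f(z)=\omega$.

Take $L\ge m$. For every $\xi\in\{0,1\}^m$, define an MSTM with the following states.
\begin{enumerate}
\item There are $m$ bit blocks. Block $j$ has matrix $G_{\xi_j}$.
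\item A \emph{collector} receives edges from each block $j$, with weights $\sigma\gamma_{\xi_j}$.
\item For each equation $l$, a \emph{source} sends edges with weights $\sigma M_{lj}\alpha_{\xi_j}$ to each block $j$ with $M_{lj}\ne0$.
\item For each $j$, a \emph{display state} sends edges to block $j$ with weights $\sigma\alpha_{\xi_j}$. It also has a \emph{display edge} to the collector, with weight
\[
\sigma^2(g_*-g_{\xi_j}),\qquad g_*=\max(g_0,g_1)+S^{-3}|g_1-g_0|.
\]
\item One absorbing state receives an edge from every other state. Its weight brings the exit rate of that state to $\lambda_0$.
\end{enumerate}
Here $S$ is the total number of states, so $mL\le S\le CmL\le CL^2$. Let $A_\xi$ be the matrix of the weights in items 1--4. Its row sums are at most $\kappa+O(1/L)$, so the weights in item 5 are at least $c$.

The graph is acyclic and free of $\xi$, and every intensity is at least $L^{-C}$. The vector $\theta_\xi$ of log-intensities therefore lies in the interior of $\Theta$. The two possible log-intensities of a display edge differ by more than $3\log S$.

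\begin{lemma}[What the panel reveals]\label{lem:hide}
There is an affine matrix-valued map $P^*$ such that
\[
\|P(\theta_\xi)-P^*(M\xi)\|\le C\rho^L\qquad\text{for all }\xi\in\{0,1\}^m.
\]
\end{lemma}

\begin{proof}
The transient block of $P(\theta_\xi)$ is $e^{-\lambda_0}e^{A_\xi}$, and row sums determine the remaining column. By (F1), it suffices to show that $\exp\widetilde A_\xi$ is an affine function of $M\xi$. Its diagonal block on each bit block is $W$. By (F3) and \eqref{eq:read}, its entries into and out of bit blocks are free of $\xi$. The entry from a display state to the collector is $\sigma^2g_*$. The only entries that can vary are those from a source $l$ to the collector, which equal
\begin{equation}\label{eq:source}
\sigma^2\sum_jM_{lj}g_{\xi_j}=\sigma^2g_0\sum_jM_{lj}+\sigma^2(g_1-g_0)(M\xi)_l.
\end{equation}
These are affine in $M\xi$.
\end{proof}

\section{Theoretical Properties}

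We first show that every parameter in $\Theta$ that nearly reproduces $P(\theta_\xi)$ is close to a solution of the encoded equations. This makes exact inference accurate when the solution is unique. Lemma~\ref{lem:hide} then turns any accurate estimator into a method for inverting the circuit.

\subsection{Quantitative identifiability}

\begin{lemma}[Rigidity of a bit block]\label{lem:bit}
Let $G'$ be a nonnegative matrix supported on the graph of a bit block, with $\|G'\|\le\lambda$. If $\|e^{G'}-W\|\le\delta$ and $\delta\ge\rho^L$, then
\[
\min\{\|G'-G_0\|,\|G'-G_1\|\}\lesssim\delta.
\]
\end{lemma}

\begin{proof}
We may assume that $\delta$ is below any fixed negative power of $L$, since otherwise the claim is trivial. Each of the first three steps identifies some entries of $G'$ up to an error $\lesssim\delta$, and we then replace those entries by the identified values. By (F1), each replacement preserves the bound $\|e^{G'}-W\|\lesssim\delta$. We use (F2) throughout, together with $\|e^{G_0}-W\|\le C\rho^L$.

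\emph{Step 1: the cores.} Within a core,
\[
(e^{G'})_{r,r+1}=G'_{r,r+1},\qquad
(e^{G'})_{0,7}=G'_{0,7}+\frac1{7!}\prod_{r=0}^6G'_{r,r+1}.
\]
The same identities hold for $G_0$. We may therefore replace each core by $H$.

\emph{Step 2: the probes.} The weights of $o\to o'$ and $u'\to u$ are themselves entries of $e^{G'}$. If the edges from a core to $o$ have weights $\ell$, the corresponding entries of $e^{G'}$ form the column $\varphi(H)\ell$. Since $\|\varphi(H)^{-1}\|\le C$, we get $\|\ell-\ell^{\rm out}\|\lesssim\delta$. The same argument applies to the edges from $u$. We may now replace each oscillator by $B$.

\emph{Step 3: the links.} Let $V'$ be either link, and define the operator $\mathcal TX=BX-XB$. The corresponding block of $e^{G'}$ is
\[
\int_0^1e^{tB}V'e^{(1-t)B}\,dt=\{\varphi(\mathcal T)V'\}e^B.
\]
By Lemma~\ref{lem:alias}, the same block of $W$ is within $C\rho^L$ of $\{\varphi(\mathcal T)V(0)\}e^B$. Hence $X=V'-V(0)$ satisfies $\|\varphi(\mathcal T)X\|\lesssim\delta$. The function $(z^2+4\pi^2)/\varphi(z)$ is analytic in $|z|<4\pi$, and $\|\mathcal T\|\le2\lambda_0<4\pi$. By (F1),
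\begin{equation}\label{eq:key}
\|B^2X-2BXB+XB^2+4\pi^2X\|\lesssim\delta.
\end{equation}

The rows and columns of $X$ at probe states vanish. Also $B\ee_{o'}=\ee_o$ and $B^2\ee_{o'}=\ell^{\rm out}$. Multiplying the matrix in \eqref{eq:key} on the right by $\ee_{o'}$ therefore gives $\|X\ell^{\rm out}\|\lesssim\delta$. Subtracting the case $\ell^{\rm out}=\sigma a$ from the others yields $\|X(I-J)\|\lesssim\delta$. Multiplication on the left by $\ee_{u'}^\top$ gives $\|(I-J)X\|\lesssim\delta$ in the same way. Thus
\[
\|X-JXJ\|\lesssim\delta,\qquad JXJ=2\re\{(wXv)\,vw+(wX\bar v)\,v\bar w\}.
\]
Next multiply the matrix in \eqref{eq:key} by $w$ on the left and $v$ on the right. By \eqref{eq:eigen}, its first three terms cancel up to $O(\rho^L)$, so $|wXv|\lesssim\delta$. It follows that $\|V'-V(x)\|\lesssim\delta$ for $x=wX\bar v/\sigma$. After treating both links, we may replace $G'$ by $G(x,y)$ for some complex $x,y$.

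\emph{Step 4: the bit.} Comparing $(1,3)$ blocks by means of \eqref{eq:F} gives
\[
|x|\,|y|\lesssim\delta,\qquad |y-x-1|\lesssim\delta.
\]
The second bound forces $\max(|x|,|y|)\ge1/4$. The first then gives $\min(|x|,|y|)\lesssim\delta$. Hence the distance from $(x,y)$ to $(-1,0)$ or to $(0,1)$ is $\lesssim\delta$.
\end{proof}

\begin{lemma}[Rigidity of the model]\label{lem:rigid}
Let $\theta\in\Theta$, $\xi\in\{0,1\}^m$ and $\delta\ge\rho^L$. If $\|P(\theta)-P(\theta_\xi)\|\le\delta$, then there is $\xi'\in\{0,1\}^m$ with
\[
M\xi'=M\xi,\qquad \|\theta-\theta_{\xi'}\|\lesssim\delta.
\]
\end{lemma}

\begin{proof}
The diameter of $\Theta$ is at most $S+C$. We may thus assume again that $\delta$ is below any fixed negative power of $L$, since otherwise $\xi'=\xi$ works.

Because the graph is acyclic, $P(\theta)_{rr}=\exp\{Q(\theta)_{rr}\}$. All transient exit rates are therefore within $C\delta$ of $\lambda_0$. If $A'$ is the matrix of intensities between transient states, (F1) gives $\|e^{A'}-\exp\widetilde A_\xi\|\le C\delta$.

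Apply Lemma~\ref{lem:bit} to each bit block, and call the resulting bits $\xi'_j$. Replace block $j$ by $\widetilde G_{\xi'_j}$, at a cost $\lesssim\delta$. By (F3), \eqref{eq:read} and the bound on $\varphi(\widetilde G_{\xi'_j})^{-1}$, the weights into and out of the blocks agree with those of $A_{\xi'}$ up to an error $\lesssim\delta$. A source has no direct edge to the collector, so \eqref{eq:source} gives
\[
\sigma^2|g_1-g_0|\,|(M\xi'-M\xi)_l|\lesssim\delta.
\]
The last factor is an integer, and Lemma~\ref{lem:read} forces it to vanish.

The entries from display states to the collector now identify the display edges, again by (F3). The exit rates identify the edges into the absorbing state. Thus $\|Q(\theta)-Q(\theta_{\xi'})\|\lesssim\delta$. All intensities of $\theta_{\xi'}$ are at least $L^{-C}$, so taking logarithms proves the claim.
\end{proof}

\subsection{Accuracy of exact inference}

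Fix $\varepsilon\in(0,1)$ and a sequence of circuits $f_d$ of size polynomial in $d$, where $f_d$ has at least $d$ inputs. The \emph{models associated with} $(f_d)$ are those of Section~\ref{sec:circuit} with $L=m^{\lceil1/\varepsilon\rceil}$. Then $S$ is polynomial in $d$ and $S^{1-\varepsilon}=o(L)$. Consequently, for large $d$,
\begin{equation}\label{eq:small}
N\le\exp(S^{1-\varepsilon})\quad\Longrightarrow\quad N\rho^L\le e^{-cL}.
\end{equation}
Define
\[
\Theta_d^*=\{\theta_{\xi(z)}:\ z\text{ is the only preimage of }f_d(z)\}.
\]

\begin{theorem}[Polynomially many subjects suffice]\label{thm:exact}
Assume (A1)--(A4) and $\lambda>\pi$. There is a constant $K$, depending only on $\lambda$ and the schedule, such that the following holds in the models associated with $(f_d)$, for all large $d$. Let $\theta_0\in\Theta_d^*$ and
\begin{equation}\label{eq:range}
S^{3K}\le N\le\exp(S^{1-\varepsilon}).
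\end{equation}
With probability at least $1-2/S$, every maximizer $\hat\theta_{\rm ML}$ of the likelihood over $\Theta$ satisfies
\[
\|\hat\theta_{\rm ML}-\theta_0\|+\int\|\theta-\theta_0\|\,\Pi(d\theta\mid\mathbf n)\le S^K\sqrt{\frac{\log N}{N}}.
\]
The right-hand side tends to zero and also bounds the error of the posterior mean.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:sample}. Write $\theta_0=\theta_\xi$. By the definition of $\Theta_d^*$, the only binary solution of $M\xi'=M\xi$ is $\xi$. Lemmas~\ref{lem:sample} and~\ref{lem:rigid}, together with \eqref{eq:small}, give
\begin{equation}\label{eq:global}
\|\theta-\theta_0\|\lesssim\sqrt{\{D(\theta)+1\}/N}\qquad\text{for every }\theta\in\Theta.
\end{equation}
Since $D(\hat\theta_{\rm ML})\le D(\theta_0)\le TS^3$, this bounds the first term.

For the posterior, consider the box $\theta_0+[-1/N,0]^{\mathcal E}$. It lies in $\Theta$ and has prior mass at least $e^{-S^5}N^{-S^2}$. A trajectory has at most $S$ jumps, and lowering the intensities only increases the survival factors in its density. On this box, the likelihood of each subject is therefore at least $e^{-S/N}$ times its value at $\theta_0$. Hence $D\le TS^3+S$ there, and
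\[
\Pi(D>R\mid\mathbf n)\le\exp(-R+TS^3+S+S^5+S^2\log N).
\]
For $R=2S^5\log N$ and large $d$, this is at most $1/N$. Use \eqref{eq:global} on $\{D\le R\}$, and the diameter bound $S+C$ on its complement. Since $L\le S$, the result follows for a large enough $K$.
\end{proof}

\begin{remark}
With a continuous prior density, these models satisfy conditions (I1)--(I3) and (C1)--(C6) of \citet{aim}. In particular, every state is occupied at baseline, $P(\theta)$ determines $\theta$ throughout $\Theta$, and the true value is interior. The estimators in Theorem~\ref{thm:exact} use no knowledge of $\Theta_d^*$.
\end{remark}

\subsection{Lower bound for amortized estimators}

\begin{theorem}[No polynomial amortization]\label{thm:hard}
Assume (A1)--(A3), $\lambda>\pi$ and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $\varepsilon\in(0,1)$. There is a sequence $(f_d)$ whose associated models have the following property. For any sample sizes $N=N_d\le\exp(S^{1-\varepsilon})$, no sequence of amortized estimators of size polynomial in $S$ satisfies
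\begin{equation}\label{eq:success}
\min_{\theta_0\in\Theta_d^*}\Pr\nolimits_{\theta_0}\{\|\hat\theta-\theta_0\|\le\log S\}\ge\frac1S
\end{equation}
for all large $d$.
\end{theorem}

The proof uses the following reduction.

\begin{center}
\begin{minipage}{0.94\textwidth}
\hrule\vspace{0.6em}
\noindent\textbf{Algorithm 1. Inverting a Circuit with an Amortized Estimator}
\vspace{0.4em}

\noindent\textbf{Input:} a string $\omega=f_d(z)$, with $z$ unknown.
\begin{enumerate}
\item Compute $P^*(\mu(\omega))$ to accuracy $\rho^L$. Set negative entries to zero and normalize the rows.
\item Simulate the counts of $N$ subjects at the visit times, using this one-step transition matrix and a uniform initial state.
\item Apply the estimator to these counts.
\item Round the estimated log-intensity of each display edge to the nearer of its two possible values. Return the resulting input bits.
\end{enumerate}
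\hrule
\end{minipage}
\end{center}

\begin{proof}
If the estimator has polynomial size, so does Algorithm~1. Indeed, the coefficients of $P^*$ and the rounding thresholds are free of $\omega$, and can be stored with polynomially many bits. For polynomial $N$, step 2 can simulate each subject. For larger $N$, the rows of a count table are independent multinomials given the preceding occupancies, so $O(TS^2)$ binomial draws suffice. A binomial variable with at most $N$ trials and rational success probability can be generated within total variation $2^{-L}$ in time polynomial in $L$, $\log N$ and the length of that probability; see \citet{devroye} for a rejection method and \citet{fct} for an exact sampler.

By Lemma~\ref{lem:hide}, the matrix in step 1 is within $C\rho^L$ of $P(\theta_{\xi(z)})$. Couple the two chains one step at a time for each subject. By \eqref{eq:small}, the simulated counts are within total variation $e^{-cL}$ of counts generated under $\theta_{\xi(z)}$. Step 4 returns $z$ whenever $\|\hat\theta-\theta_{\xi(z)}\|\le1+\log S$, because the two values of a display coordinate differ by more than $3\log S$. Thus
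\begin{equation}\label{eq:invert}
\Pr\{\text{Algorithm 1 returns }z\}\ge
\Pr\nolimits_{\theta_{\xi(z)}}\{\|\hat\theta-\theta_{\xi(z)}\|\le1+\log S\}-e^{-cL}.
\end{equation}

Now let $f_d$ take as input a Boolean formula $\Phi$, padded to $d$ bits, and a $d$-bit assignment. It returns $\Phi$ and one further bit. That bit is one exactly when the assignment satisfies $\Phi$ and is zero in all unused positions. If $\Phi$ has exactly one satisfying assignment, then $(\Phi,1)$ has exactly one preimage. Under \eqref{eq:success}, Algorithm~1 finds this preimage with probability at least $1/(2S)$. Any returned assignment can be checked.

\citet{vv} give a randomized polynomial-time map of formulas that preserves unsatisfiability and sends a satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability. Compose this map with Algorithm~1, and accept only a checked assignment. Polynomially many repetitions make the error probability smaller than the reciprocal of the number of formulas of a given length. Some fixed choice of the random bits then works for all those formulas \citep{adleman}. This gives polynomial-size circuits for satisfiability, contrary to the assumption.
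\end{proof}

\begin{remark}
For polynomial $N$, the reduction simulates the whole panel. The lower bound then also covers estimators that read the raw data, including networks with learned summaries.
\end{remark}

\subsection{Failure under the prior predictive distribution}

AIM is trained for average performance under its prior, whereas Theorem~\ref{thm:hard} concerns the worst true value. A stronger complexity assumption gives an average-case result. By an \emph{injective one-way function} we mean a polynomial-time computable sequence of injective maps $f_d$ on $\{0,1\}^d$ such that every polynomial-size circuit family recovers a uniform $z$ from $f_d(z)$ with probability tending to zero.

\begin{theorem}[Average-case failure]\label{thm:average}
Assume (A1)--(A3) and $\lambda>\pi$, and let $(f_d)$ be an injective one-way function. The associated models admit continuous prior densities satisfying (A4) with the following property. Let $N$ satisfy \eqref{eq:range}, draw $\theta_0$ from the prior, and generate the panel under $\theta_0$. As $d\to\infty$,
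\[
\int\|\theta-\theta_0\|\,\Pi(d\theta\mid\mathbf n)\stackrel p\longrightarrow0,
\]
whereas every sequence of amortized estimators of polynomial size satisfies
\[
\Pr\{\|\hat\theta-\theta_0\|\le\log S\}\longrightarrow0.
\]
\end{theorem}

\begin{proof}
With probability $2^{-S}$, draw $\theta_0$ uniformly from $\Theta$. Otherwise put $\theta_0=\theta_{\xi(z)}+U$, where $z$ is uniform and the coordinates of $U$ are independent with a symmetric triangular density on $[-2^{-S},2^{-S}]$. For large $d$, this defines a continuous density on $\Theta$ satisfying (A4).

In the second case, $\|P(\theta_0)-P(\theta_{\xi(z)})\|\le C2^{-S}$. We can therefore couple the panel with one generated under $\theta_{\xi(z)}$, with total failure probability at most $CN2^{-S}=o(1)$. Injectivity gives $\theta_{\xi(z)}\in\Theta_d^*$, so Theorem~\ref{thm:exact} proves the first claim. If the second claim failed, the coupling and \eqref{eq:invert} would give polynomial-size circuits that invert $f_d$ with probability not tending to zero.
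\end{proof}

\begin{remark}
In this setting, let $q(\cdot\mid\mathbf n)$ be a neural posterior whose draws can be computed to unit accuracy by polynomial-size circuits, and let $\mathcal B$ be the unit ball around the exact posterior mean. Theorem~\ref{thm:average} gives $\Pi(\mathcal B\mid\mathbf n)\to1$ and $q(\mathcal B\mid\mathbf n)\to0$ in probability. Hence
\[
KL\{\Pi(\cdot\mid\mathbf n)\,\|\,q(\cdot\mid\mathbf n)\}\ge
\Pi(\mathcal B\mid\mathbf n)\log\frac1{q(\mathcal B\mid\mathbf n)}-\log2\stackrel p\longrightarrow\infty,
\]
whatever the number of training simulations. Theorem~3 of \citet{aim} assumes that this divergence vanishes for a fixed model. Networks of polynomial size cannot meet that requirement along our sequence of models.
\end{remark}

\subsection{Sharpness of the restrictions}

The last result uses the standard contour formula for the matrix logarithm \citep{higham}. We include the proof to track its dependence on $S$.

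\begin{theorem}[Estimation without training]\label{thm:easy}
Assume (A1)--(A3) and one of the following conditions, with $C$ sufficiently large.
\begin{enumerate}
\item[(E1)] The graph is arbitrary, $\lambda<\pi$, and $K_S=CS^2$.
\item[(E2)] The graph is acyclic, $\lambda$ is arbitrary, and $K_S=C^S$.
\end{enumerate}
There is an estimator $\widehat Q$, computable in time polynomial in $S$ and $\log N$, such that for every $\theta_0\in\Theta$ and $N\ge K_S^2$,
\[
\Pr\nolimits_{\theta_0}\{\|\widehat Q-Q(\theta_0)\|\le K_S/\sqrt N\}\ge1-2/S.
\]
\end{theorem}

\begin{proof}
Write $Q=Q(\theta_0)$ and $P=e^Q$. Choose integers $j_k$ with $\sum_kj_k\Delta_k=1$, and put $\widehat P=\prod_k\widehat P_k^{\,j_k}$. Since $\|P_k(\theta_0)^{\pm1}\|\le e^{2\lambda\Delta_k}$, on the event of Lemma~\ref{lem:sample} this product is defined and $\|\widehat P-P\|\le CS^2/\sqrt N$.

Under (E1), let $\mathcal C$ be the circle $|z+\lambda|=r$, for a fixed $r\in(\lambda,\pi)$. Under (E2), let $\mathcal C$ be an ellipse surrounding $[-\lambda,0]$ within the strip $|\operatorname{Im}z|<\pi$. In both cases $\mathcal C$ surrounds the spectrum of $Q$, and $\exp$ is injective on and inside it. The residue theorem gives
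\[
Q=\frac1{2\pi\ii}\oint_{\mathcal C}ze^z(e^zI-P)^{-1}\,dz.
\]

Under (E1), $\|Q+\lambda I\|=\lambda$. The functions $\zeta\mapsto(e^z-e^\zeta)^{-1}$ are analytic and uniformly bounded on $|\zeta+\lambda|\le(\lambda+r)/2$, so their power series bound the resolvent by $R=C$. Under (E2), $P$ is triangular after reordering the states, and $e^z$ stays at distance at least $c$ from its diagonal entries. A Neumann series with $S$ terms bounds the resolvent by $R=C^S$. Both bounds hold for $z$ in a fixed neighborhood of $\mathcal C$.

The condition on $N$ ensures $\|\widehat P-P\|\le1/(2R)$. By the resolvent identity, replacing $P$ by $\widehat P$ changes the integral by at most $CR^2S^2/\sqrt N$. The new integrand is analytic and bounded by $CR$ in the same neighborhood. The trapezoidal rule with $j$ nodes therefore has error at most $CRe^{-cj}$ \citep{tw}. Taking $j=O(S+\log N)$, with polynomially many bits of precision, gives $\widehat Q$.
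\end{proof}

When the true intensities are at least $S^{-C}$, as in our construction, Theorem~\ref{thm:easy} also gives accurate log-intensities. This takes polynomially many subjects under (E1) and $\exp(CS)$ subjects under (E2).

\section{Discussion}

Acyclicity guarantees identifiability, but under standard complexity assumptions it does not guarantee that inference can be amortized. In our models the transition counts are sufficient and polynomially many subjects locate the parameter. The remaining task is to solve the equations encoded in the graph, and offline computation cannot make this cheap for all datasets at once.

The threshold concerns the greatest common divisor of the visit times, so a change of design removes the obstruction. Adding one visit at time $1/j$, for an integer $j>\lambda/\pi$, places the rescaled model under (E1). Any fixed number of further visits on the original grid leaves the lower bound in force.

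The results have several limits. They concern specially constructed graphs with a growing number of states, and we have not optimized the exponent $K$. They do not conflict with the performance of AIM on models with three or four states. The boundary case $\lambda=\pi$ is not treated. Finally, although Theorems~\ref{thm:exact} and~\ref{thm:hard} allow ordinary priors, the average-case result uses a prior built for the purpose. We do not know whether average-case hardness can occur in acyclic models with independent priors on the log-intensities.

\appendix
\section{Proof of Lemma~\ref{lem:sample}}\label{app}

A subject starts in state $r$ and stays there until $t_T$ with probability at least $e^{-\lambda t_T}/S$. Each $n_{r\cdot}^{(k)}$ is thus binomial with mean at least $Ne^{-\lambda t_T}/S$. By Chebyshev's inequality and a union bound, all these counts exceed $cN/S$, except with probability at most $CS^2/N\le1/S$.

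Given the states at $t_{k-1}$, each row of the $k$th table is multinomial. The Kullback--Leibler divergence is at most the chi-squared divergence, so each summand of $D(\theta_0)$ has expectation at most $S-1$. Markov's inequality gives $D(\theta_0)\le TS^3$, except with probability at most $1/S$.

On the intersection of these events, Pinsker's inequality gives
\[
\|\widehat P_k-P_k(\theta)\|\le C\sqrt{SD(\theta)/N}\qquad\text{for all }k\text{ and }\theta.
\]
Taking $\theta=\theta_0$ proves the first bound. The triangle inequality proves the second with $P_k$ in place of $P$. By (A1), there are fixed integers $j_k$ with $\sum_kj_k\Delta_k=1$, so $P(\theta)=\prod_kP_k(\theta)^{j_k}$. The factors and their inverses have norm at most $C$. Telescoping this product, and using $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, transfers the bound to $P$. \qed

\end{document}
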